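# How Far Does the Spectral Gap Govern EM? A Sharp Power Law and a Critical Basin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a nondegenerate maximizer, the speed of the expectation–maximization (EM) algorithm is set by the spectral gap $\lambda$ of the relaxation operator $\mathcal G=I-DT(\theta^*)$. We ask what this number guarantees about the whole trajectory, uniformly in the size of the model. We answer the question for the estimation of $n$ mixing weights.

From the uniform start, the likelihood deficit after $k$ steps is at most
$$C\Big(\frac{1+\log n}{k}\Big)^{1+c\lambda^{2/3}},$$
with absolute constants $c,C>0$. This improves the exponent in the classical bound $(\log n)/k$, and the order $\lambda^{2/3}$ is optimal as $\lambda\to0$.

A uniform exponential rate holds exactly when the ratios $\theta_0(z)/\theta^*(z)$ are confined to within a factor $\max\{1,\lambda^2/(1-\lambda)^2\}$ of one another. For $\lambda\le1/2$, EM can therefore start with every weight correct to one percent and still take polynomially many steps in $n$ to settle.

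*Keywords:* EM algorithm, relaxation operator, spectral gap, basin entry, reverse data processing.

## 1. Introduction

Wang [14] organizes the theory of EM around the relaxation operator
$$\mathcal G=I-DT(\theta^*)=I_{\rm com}^{-1}I_{\rm obs}.$$
Convergence is described there in two stages. The trajectory first reaches a neighbourhood of the maximizer, and then contracts at a rate given by the spectral gap of $\mathcal G$. That paper closes by proposing that the spectrum characterizes EM globally as well as locally. Its first stage, however, rests on compactness and comes with no time bound.

This suggests a quantitative question. *If only the spectral gap at the maximizer is known, what convergence rate can be guaranteed from the start?*

We study EM for mixing weights, where the likelihood is concave and local maxima cannot interfere. The same iteration is the Richardson–Lucy algorithm, Cover's portfolio algorithm, and the Blahut–Arimoto algorithm for rate distortion.

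The gap does control the entire trajectory, but the rate it guarantees is a power law. The upper bound comes from a dimension-free inequality that extends the curvature at $\theta^*$ to the whole simplex. The obstruction to an exponential rate is a cascade: while one suppressed weight recovers, it pushes a rarer weight even closer to zero. The two effects match at the exponent $1+\Theta(\lambda^{2/3})$.

**Relation to prior work.** The asymptotic rate goes back to Dempster, Laird and Rubin [7]. The global bound $(\log n)/k$ follows from an inequality of Csiszár and Tusnády [6]; see [9, 16, 1]. It is also the rate obtained for this problem in the recent framework of Chu and Li [5].

Non-asymptotic exponential rates are known when the missing information is bounded throughout a region [10], or under a log-Sobolev inequality [4]. Our hypothesis concerns a single point. The factorization $\mathcal G=K^*K$ used below appears in [15], which also estimates the entry time for a fixed model.

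The usual comparison of relative entropy with $\chi^2$ loses a factor $\min_z\theta^*(z)$ [11], which we must avoid. Reverse data processing for particular quantum channels is studied in [2]. Hilbert's projective metric is applied to related iterations in [13].

Our lower bounds borrow two ideas from other settings: geometrically growing delays along a chain of saddles [8], and saddle-to-saddle motion from a vanishing initialization [3, 12].

**Organization of the paper.** Section 2 states the results. Section 3 discusses global coercivity, Section 4 the power law, and Section 5 basin entry. Section 6 records what remains open. The main theorems are proved in Appendix A.

## 2. Setup and Main Results

### 2.1. Framework and the relaxation operator

Let $p$ be a positive probability vector on a finite set of observations $x$. Let $z$ range over $n$ components with likelihoods $q(x,z)\ge0$, not all zero for any $x$. For a probability vector $\theta$, put $q_\theta(x)=\sum_zq(x,z)\theta(z)$ and
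$$\ell(\theta)=\sum_xp(x)\log q_\theta(x),\qquad T(\theta)(z)=\theta(z)\sum_x\frac{p(x)q(x,z)}{q_\theta(x)}.$$
The EM iterates are $\theta_{k+1}=T(\theta_k)$, with $\theta_0$ positive.

Suppose that $\ell$ has a positive maximizer $\theta^*$. Then
$$\mu(x,z)=p(x)q(x,z)\theta^*(z)/q_{\theta^*}(x)$$
is the law of a pair $(X,Z)$ with marginals $p$ and $\theta^*$. Every joint law with positive marginals arises in this way, by taking $q(x,z)=\mu(x\mid z)$. We therefore identify a model with $\mu$.

Expectations, inner products and $L^2$ norms refer to $\mu$. Define the adjoint Markov operators
$$Kf(x)=\mathbb E[f(Z)\mid X=x],\qquad K^*v(z)=\mathbb E[v(X)\mid Z=z].$$
In the coordinates $f=\theta/\theta^*$, EM reads
$$f_{k+1}=f_kg_k,\qquad g_k=K^*(1/Kf_k).\tag{1}$$
Rescaling $f_0$ does not change later iterates. Linearizing at $f=1$ gives $\mathcal G=K^*K$ on functions of mean zero. On constants, $K^*K$ is the identity.

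**Definition 2.1 (Gap class).** For $0<\lambda<1$, let $\mathcal M_\lambda$ consist of all such models, of any size, with $\lambda_{\min}(\mathcal G)\ge\lambda$. Equivalently,
$$\|Kh\|^2\ge\lambda\|h\|^2\quad\text{for all }h.\tag{2}$$

With $\varphi(v)=v-1-\log v$, set
$$\Delta(\theta)=\ell(\theta^*)-\ell(\theta)=\mathbb E\varphi(Kf),\qquad D(\theta)=\mathrm{KL}(\theta^*\|\theta)=\mathbb E\varphi(f).$$
A subscript $k$ denotes evaluation at $\theta_k$. We use two classical facts. The energy law [7, 14], with its nonnegative posterior transport term dropped, gives
$$\Delta_k-\Delta_{k+1}\ge\mathrm{KL}(\theta_{k+1}\|\theta_k).\tag{3}$$
Jensen's inequality in (1) gives the inequality of [6]:
$$\delta_k:=D_k-D_{k+1}=\mathbb E\log g_k\ge\Delta_k.\tag{4}$$
Together they yield $\Delta_k\le D_0/(k+1)$.

Throughout, $c,C>0$ and the constants implicit in $\lesssim$ are absolute.

### 2.2. Main theorems

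**Theorem 2.2 (Global coercivity).** *For every model in $\mathcal M_\lambda$ and every probability vector $\theta$, the function $h=\theta/\theta^*-1$ satisfies*
$$J(\theta):=\mathbb E\min\Big\{h^2,\frac2\lambda|h|\Big\}\le\frac{32}{\lambda^2}\,\Delta(\theta).$$

**Theorem 2.3 (Global power law).** *For every model in $\mathcal M_\lambda$, every $L\ge\max\{1,\|\log(\theta_0/\theta^*)\|\}$ and every $k\ge1$,*
$$\Delta_k\le C\,(L/k)^{1+c\lambda^{2/3}}.$$
*For the uniform start one may take $L=1+\log n$.*

Let $\alpha(\lambda)$ be the supremum of those $\alpha$ for which $\Delta_k\,(k/(1+\log n))^\alpha$ is bounded over all $k\ge1$ and all models in $\mathcal M_\lambda$, with the uniform start.

**Theorem 2.4 (Sharp exponent).** *The exponent $\alpha(\lambda)$ is finite for every $\lambda<1$. For $0<\lambda\le1/2$,*
$$c\lambda^{2/3}\le\alpha(\lambda)-1\le C\lambda^{2/3}.$$

Call $\max f/\min f$ the *spread* of $\theta$. Its logarithm is Hilbert's projective distance from $\theta^*$. Let $\mathcal E_k(\lambda,R)$ be the supremum of $\Delta_k$ over $\mathcal M_\lambda$ and over starts of spread at most $R$. Put
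$$R_c(\lambda)=\max\Big\{1,\Big(\frac\lambda{1-\lambda}\Big)^2\Big\}.$$

**Theorem 2.5 (Critical spread).** *Let $0<\lambda<1$ and $R>1$. There are $B,\kappa>0$, depending only on $\lambda$ and $R$, such that the following hold.*

*(i) If $R\le R_c$, then $\mathcal E_k\le(1-\lambda/R^2)^k\log R$. If $R<R_c$, then also $\mathcal E_k\le B(1-\lambda)^{2k}$.*

*(ii) If $R>R_c$, then $\mathcal E_k\ge B^{-1}k^{-B}$ for all $k\ge1$. Moreover, for infinitely many $n$ there is an $n$-component model in $\mathcal M_\lambda$, with $\max\theta^*/\min\theta^*\le R$, on which EM from the uniform start has a weight below $\exp(-n^\kappa)$ at some step $k\ge n^\kappa$.*

## 3. Global Coercivity from the Relaxation Operator

Since $(\sqrt f-1)^2\le\min\{h^2,|h|\}$, Theorem 2.2 contains a reverse data processing inequality:
$$\sum_z\Big(\sqrt{\theta(z)}-\sqrt{\theta^*(z)}\Big)^2\le\frac{32}{\lambda^2}\,\Delta(\theta).\tag{5}$$
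It also shows that the likelihood detects a single suppressed weight:
$$\theta(z)\le\tfrac12\theta^*(z)\quad\Longrightarrow\quad\Delta(\theta)\ge\lambda^2\theta^*(z)/128.\tag{6}$$

**Remark 3.1 (The square is necessary).** Take three observations and components $U,A,V$, with unnormalized masses
$$\mu(1,U)=1,\quad\mu(1,A)=\varepsilon,\quad\mu(2,A)=\varepsilon^2,\quad\mu(2,V)=\varepsilon^3,\quad\mu(3,V)=\varepsilon^4.$$
Observations 3, 2 and 1 successively bound $\varepsilon^4h(V)^2$, $\varepsilon^2h(A)^2$ and $h(U)^2$ by $C\|Kh\|^2$. So the gap is at least $c\varepsilon$. For $f\propto(1+\varepsilon,\,0,\,1+1/\varepsilon)$, the left side of (5) is at least $c\varepsilon$, while $\Delta\lesssim\varepsilon^3$.

The dynamics will use coercivity through the following estimate.

**Lemma 3.2 (Truncated errors).** *If $0<\tau\le1/\lambda$, then $\|K\min(h,\tau)\|^2\lesssim\Delta/(\lambda^2\tau)$.*

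*Proof.* For $\tau\le1$ the left side is at most $J$. For $\tau>1$, put $u=Kh$ and $w=K\min(h,\tau)$. Then
$$w_+\le\min(u_+,\tau),\qquad w_-\le u_-+\min\{1,K(h-\tau)_+\}.$$
We have $\varphi(1+u)\ge\frac14\min(u^2,|u|)$ and $\mathbb E(h-\tau)_+\le J/\tau$. Hence
$$\|w\|^2\lesssim\tau\Delta+J/\tau\lesssim\Delta/(\lambda^2\tau).\qquad\square$$

## 4. The Power Law: Origin of the Exponent

Coercivity limits the total mass of the suppressed components. The entropy $D_k$ also records how deeply they are suppressed, and that depth accumulates over the preceding steps.

We estimate it by testing the increments of $\log f_i$ against the final error, truncated at height $\tau$. Each step costs about
$$\tau\delta_i+\frac{\Delta_k}{\lambda^2\tau^2}.$$
The two coefficients agree at $\tau=\lambda^{-2/3}$. Appendix A.2 turns this balance into Theorem 2.3.

The matching example has levels of mass $2^{-j}$ and gap at least $c\rho^{3/2}$. Its recovery times grow by a factor at least $2e^{-13\rho}$ per level. The next lemma converts examples with a prescribed start into examples with the uniform start.

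**Lemma 4.1 (Splitting).** *Take a model in $\mathcal M_\lambda$ and a start $\theta_0(z)=n_z/n$, with positive integers $n_z$. There is a model in $\mathcal M_\lambda$ with $n_z$ copies of each $z$ on which the uniform start gives the same $\Delta_k$, and the value $f_k(z)$ at every copy of $z$.*

*Proof.* Let the labels $I_z$ be uniform on $\{1,\dots,n_z\}$, independent of each other and of $(X,Z)$. Use $(X,(I_z)_z)$ as the observation and $(Z,I_Z)$ as the component.

Let $\bar h(z)$ and $v(z)$ be the mean and variance of a function $h$ over the copies of $z$. By independence and (2), the new operator $K'$ satisfies
$$\|K'h\|^2=\|K\bar h\|^2+\sum_z\|K\mathbf 1_z\|^2v(z)\ge\lambda\|h\|^2.$$
On functions of $z$ alone, (1) is unchanged. The new maximizer has weights $\theta^*(z)/n_z$, so the uniform start corresponds to $f_0$. $\square$

## 5. Basin Entry and the Critical Spread

**Lemma 5.1 (One-step spread).** *For a model in $\mathcal M_\lambda$, the spreads $R_k$ of the iterates satisfy*
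$$R_{k+1}\le F(R_k),\qquad F(R)=\big(\lambda+(1-\lambda)R\big)^2.$$

*Proof.* Let $f$ have spread $R$. Fix $z$ and put $b(x)=\mu(z\mid x)$. Applying (2) to $\mathbf 1_z$ gives $\mathbb E[b(X)\mid Z=z]\ge\lambda$. Also,
$$\frac1{b+(1-b)R}\le\frac{f(z)}{Kf}\le\frac1{b+(1-b)/R}\le b+(1-b)R.$$
Take expectations given $Z=z$, using Jensen's inequality on the left. The new value of $f(z)$ lies between $F(R)^{-1/2}$ and $F(R)^{1/2}$. $\square$

The threshold $R_c$ comes from the factorization
$$F(R)-R=(R-1)\big((1-\lambda)^2R-\lambda^2\big).\tag{7}$$

**Corollary 5.2 (Entry time).** *Fix $\lambda$ and $R>1$. Consider models in $\mathcal M_\lambda$ with $\max\theta^*/\min\theta^*\le R$, started uniformly. Let $k_0$ be the first time from which $\theta_k\ge\theta^*/2$ holds permanently. The worst-case $k_0$ is*

- *bounded independently of $n$ if $R<R_c$;*
- *$O(\log n)$ if $R=R_c$;*
- *$O(n^{1-\kappa})$, and at least $n^\kappa$ for infinitely many $n$, if $R>R_c$. Here $\kappa=\kappa(\lambda,R)>0$.*

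*Proof.* In the first case $R_k\to1$ uniformly, by Lemma 5.1 and (7). The other upper bounds follow from (6), the bound $\theta^*\ge1/(Rn)$, and Theorems 2.5(i) and 2.3. The lower bound is Theorem 2.5(ii). $\square$

## 6. Discussion

### 6.1. Comparison with earlier rates

| Source | Hypothesis | Likelihood deficit |
|---|---|---|
| [7, 14] | Gap at $\theta^*$ | Eventually exponential, for a fixed model |
| [6, 9, 16, 1, 5] | None | $(\log n)/k$ |
| [10, 4] | Regional or global inequality | Exponential |
| Theorems 2.3, 2.4 | Gap at $\theta^*$ | $((1+\log n)/k)^{1+\Theta(\lambda^{2/3})}$ for $\lambda\le1/2$ |
| Theorem 2.5 | Gap at $\theta^*$, spread at most $R$ | Uniformly exponential exactly when $R\le R_c$ |

The quantity $1-\lambda$ bounds the fraction of missing information. Thus a dimension-free basin in relative error exists exactly when this bound is less than one half.

### 6.2. Open problems

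The results concern mixing weights with an interior maximizer. They do not cover boundary maximizers or unknown component parameters. We have not determined whether $(\alpha(\lambda)-1)/\lambda^{2/3}$ has a limit as $\lambda\to0$.

The examples that give the sharp exponent have unbounded spread. For fixed $R>R_c$, we have proved polynomial upper and lower bounds whose exponents do not match.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.2 (Global coercivity)

Put $M=2/\lambda$, $h_1=\min(h,M)$ and $h_2=(h-M)_+$, so that $J=\|h_1\|^2+M\,\mathbb Eh_2$. We estimate $\langle Kh,Kh_1\rangle$ from both sides.

**Lower bound.** For $s\ge M$, positivity of $K$ and (2) give
$$\langle K\mathbf 1_{h>s},K\mathbf 1_{h>M}\rangle\ge\|K\mathbf 1_{h>s}\|^2\ge\lambda\,\mathbb P(h>s).$$
Integrating over $s\ge M$ yields $\langle Kh_2,K\mathbf 1_{h>M}\rangle\ge\lambda\,\mathbb Eh_2$. Since $h\ge-1$, we have $h_1\ge(M+1)\mathbf 1_{h>M}-1$. Therefore
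$$\langle Kh,Kh_1\rangle\ge\lambda\|h_1\|^2+\big((M+1)\lambda-1\big)\mathbb Eh_2\ge\lambda\|h_1\|^2+\mathbb Eh_2.$$

**Upper bound.** Put $u=Kh$ and $w=Kh_1=u-Kh_2\in[-1,M]$. Where $u\ge0$,
$$uw\le u\min(u,M)\le4M\varphi(1+u).$$
Where $u<0$, we have $\varphi(1+u)\ge u^2/2$, so
$$uw\le u^2+|u|\min(1,Kh_2)\le\tfrac32u^2+\tfrac12Kh_2\le3\varphi(1+u)+\tfrac12Kh_2.$$
Thus $\langle Kh,Kh_1\rangle\le4M\Delta+\frac12\mathbb Eh_2$.

Combining the bounds gives $\lambda\|h_1\|^2+\frac12\mathbb Eh_2\le8\Delta/\lambda$. Multiplying by $4/\lambda$ proves the theorem. $\square$

### A.2. Proof of Theorem 2.3 (Global power law)

We have $D_0\le L$, so $\Delta_k\le L/(k+1)$. Theorem 2.2 then gives $\theta_k\to\theta^*$. For each fixed model, $D_k$ eventually decays geometrically, because $DT(\theta^*)$ has spectral radius at most $1-\lambda$. Hence all series below converge.

**Step 1: decomposition of an increment.** Define
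$$\xi_i=\max(\log Kf_i,-1),\qquad e_i=\log g_i+K^*\xi_i.$$
Jensen's inequality gives $e_i\ge0$. Since $\xi_i\le Kf_i-1$, we have $\mathbb E\xi_i\le0$. The scalar inequality $\max(\log v,-1)^2\le3\varphi(v)$ and (4) now give
$$\log f_{i+1}-\log f_i=e_i-K^*\xi_i,\qquad\mathbb Ee_i\le\delta_i,\qquad\|\xi_i\|^2\le3\delta_i.\tag{8}$$

**Step 2: a moving truncation.** Put $t=\lambda^{-2/3}$ and $k_1=\lceil\lambda^{-6}L\rceil$, and fix $k\ge k_1$. For $0\le i\le k$, set
$$\tau_i=t(i/k)^{1/3},\qquad\psi_i=\min(f_k-1,\tau_i),\qquad P_i=\langle\log f_i,\psi_i\rangle.$$

Where $f_k-1\le t$, use $\varphi(v)\le(v-1)\log v$. Elsewhere use $\varphi(v)\le v-1$. This gives
$$D_k\le P_k+J_k.$$
By Cauchy–Schwarz, $P_0\le L\sqrt{J_k}$. By (8),
$$P_{i+1}-P_i=\langle e_i,\psi_{i+1}\rangle-\langle\xi_i,K\psi_{i+1}\rangle+\langle\log f_i,\psi_{i+1}-\psi_i\rangle.$$

The first term is at most $\tau_{i+1}\delta_i$. By Lemma 3.2, the second is at most
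$$\tau_{i+1}\|\xi_i\|^2+\frac{\|K\psi_{i+1}\|^2}{\tau_{i+1}}\lesssim\tau_{i+1}\delta_i+\frac{\Delta_k}{\lambda^2\tau_{i+1}^2}.$$
For the third, we have $0\le\psi_{i+1}-\psi_i\le tk^{-1/3}(i+1)^{-2/3}$ and
$$\mathbb E(\log f_i)_+\le\mathbb E(f_i-1)_+=\mathbb E(f_i-1)_-\le\sqrt{J_i}\lesssim\lambda^{-1}\sqrt{L/(i+1)}.$$
So the third terms sum to at most $Ct\lambda^{-1}L^{1/2}k^{-1/3}$.

This last sum, $P_0$ and $J_k$ are each at most
$$C\lambda^{-2}L(L/k)^{1/3}\le CL(k_1/k)^{1/3}.$$
Furthermore,
$$\sum_{i<k}\frac1{\lambda^2\tau_{i+1}^2}\le\frac{3k}{\lambda^2t^2}=3tk,\qquad\sum_{i<k_1}\tau_{i+1}\delta_i\le tL(k_1/k)^{1/3}.$$
Summing the increments of $P_i$ and using $\Delta_k\le\delta_k$, we obtain
$$D_k\lesssim t\Big[k^{-1/3}\sum_{k_1\le i<k}(i+1)^{1/3}\delta_i+k\delta_k+L(k_1/k)^{1/3}\Big].\tag{9}$$

**Step 3: summation.** For $0<a\le1/6$, let $S=\sum_{i\ge k_1}(i+1)^a\delta_i$. Multiply (9) by $k^{a-1}$ and sum over $k\ge k_1$.

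On the left, use $D_k=\sum_{i\ge k}\delta_i$ and $\sum_{k=k_1}^ik^{a-1}\ge((i+1)^a-k_1^a)/a$. On the right, use $\sum_{k\ge m}k^{a-4/3}\lesssim m^{a-1/3}$. The result is
$$\frac{S-Lk_1^a}{a}\le C_1t\,(S+Lk_1^a),$$
with an absolute constant $C_1\ge3$. Choosing $a=1/(2C_1t)$ gives $S\le3Lk_1^a$.

For $k\ge2k_1$, monotonicity of $\Delta_i$ and (4) give $k^{1+a}\Delta_k\lesssim S$. Hence
$$\Delta_k\lesssim(L/k)(k_1/k)^a.$$
For $k<2k_1$ the same bound follows from $\Delta_k\le L/k$. Finally, $k_1^a\lesssim L^a$, because $\lambda^{2/3}\log(1/\lambda)$ is bounded.

For the uniform start, split the components according to whether $n\theta^*(z)\ge1$. Since $u\log^2u\le1$ on $(0,1)$, we get $\|\log f_0\|^2\le\log^2n+1$. $\square$

### A.3. Proof of Theorem 2.5 (Critical spread)

**Part (i).** By Lemma 5.1 and (7), $R_k\le R$ for all $k$. Put $h=f_k-1$ and $m=\min f_k$. The values of $f_k$ and $Kf_k$, and the number 1, lie in $[m,Rm]$. Since $\varphi''(v)=v^{-2}$,
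$$D_k\le\frac{\|h\|^2}{2m^2},\qquad\Delta_k\ge\frac{\lambda\|h\|^2}{2R^2m^2}.$$
By (4), $D_{k+1}\le(1-\lambda/R^2)D_k$. The first claim follows from $\Delta_k\le D_k$ and $D_0\le\log R$.

If $R<R_c$, convexity of $F$ shows that $R_k-1$ contracts by the factor $(F(R)-1)/(R-1)<1$. From (1),
$$f_{k+1}-1=(I-\mathcal G)h-h\,\mathcal Gh+f_kK^*\frac{(Kh)^2}{Kf_k}.$$
Since $|h|\le R_k-1$, this gives
$$\|f_{k+1}-1\|\le(1-\lambda+R_k^2-1)\|h\|.$$
The errors $R_k^2-1$ are summable, uniformly over the models. The second claim follows.

**Part (ii): the model.** After decreasing $R$, we may assume it is rational. Choose a rational $s\in(0,1-\lambda)$ such that $b=1-s$ satisfies $(b/s)^2<R$. Put
$$\Gamma=5/(s^2b),\qquad\gamma=\Gamma^{-12}.$$
Let $\varepsilon\le\gamma$ be a small positive rational, and put $\eta=\varepsilon^2$.

The components are $0,\dots,N$, with $N$ odd. For $1\le j\le N$, an observation $x_j$ is shared by components $j-1$ and $j$.

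- Component $j-1$ emits $x_j$ with probability $\eta$.
- Component $j$ emits $x_j$ with probability $s$ if $j$ is odd, and $1-\eta$ if $j$ is even.
- Any remaining probability goes to an observation private to that component.

Define $\theta^*$ by
$$\frac{\theta^*(j)}{\theta^*(j-1)}=\frac{\eta\varepsilon}{s(1-\varepsilon)}\quad(j\text{ odd}),\qquad\frac{\theta^*(j)}{\theta^*(j-1)}=\frac{\eta b}{s(1-\eta)}\quad(j\text{ even}).$$
Then $\mu(j\mid x_j)$ is $\varepsilon$ for odd $j$ and $b$ for even $j$. For small $\varepsilon$ both ratios lie in $[\varepsilon^3,1/2]$, so $\theta^*(j)\ge\varepsilon^{3j}/2$.

**The gap.** The conditional variance formula gives
$$\|h\|^2-\|Kh\|^2=\sum_j\omega_j\big(h(j)-h(j-1)\big)^2,\qquad\omega_j=\frac{\mu(x_j,j)\,\mu(x_j,j-1)}{p(x_j)}.$$
Here $\omega_j\le s\theta^*(j)$ and $\omega_j\le\eta\theta^*(j-1)$. By Minkowski's inequality the sum is at most $(\sqrt s+\varepsilon)^2\|h\|^2$. For small $\varepsilon$, the model therefore lies in $\mathcal M_\lambda$ for every $N$.

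**The dynamics.** Start with $f_0=R$ on odd components and $f_0=1$ on even ones, up to normalization. For odd $j$,
$$f_{k+1}(j)=b-\eta+\frac{sf_k(j)}{\varepsilon f_k(j)+(1-\varepsilon)f_k(j-1)}+\frac{\eta f_k(j)}{sf_k(j)+bf_k(j+1)},\tag{10}$$
where the last term is replaced by $\eta$ if $j=N$. For even $j\ge2$,
$$g_k(j)=\frac{1-\eta}{bf_k(j)+sf_k(j-1)}+\frac{\eta}{(1-\varepsilon)f_k(j)+\varepsilon f_k(j+1)}.\tag{11}$$
Thus $f_k\ge b/2$ on odd components. On even components $j\ge2$,
$$f_k(j)\le\frac2b\le\Gamma,\qquad g_k(j)\le\frac1{sf_k(j-1)}+\frac{2\varepsilon}b\le\Gamma.\tag{12}$$

**Starting the cascade.** Let $\varepsilon\to0$ with $j>k$ fixed. The terms involving component $j+1$ contribute at most $\eta\max(2,1/s)$ to $f_{k+1}(j)$. By induction on $k$, uniformly in $N$, the value $f_k(j)$ tends to $u_k$ for odd $j$ and to $d_k$ for even $j$, where
$$u_0=R,\qquad d_0=1,\qquad u_{k+1}=\frac1{d_{k+1}}=b+s\frac{u_k}{d_k}.$$

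By (7), with $b$ in place of $\lambda$, we have $u_k/d_k\to\infty$. Hence $d_k\to0$. We can therefore fix an even $j_0\ge2$, and then $\varepsilon$, so that $f_k(j_0)\le\gamma$ at three consecutive times, for every odd $N>j_0$.

**Propagation.** Suppose that $j$ is even, $j+2<N$ and $f_k(j)\le\gamma$. Then (10) gives $f_{k+1}(j+1)\ge sb/(3\gamma)$. By (12),
$$g_{k+1}(j+2)\le\Gamma\gamma\le\gamma^{1/2}.$$
If $f_k(j)\le\gamma$ at $m\ge3$ consecutive times, the value at $j+2$ therefore falls to at most $\Gamma\gamma^{m/2}$. By (12), for $2m$ consecutive times it is at most
$$\Gamma^{2m}\gamma^{m/2}=\gamma^{m/3}\le\gamma.$$

So the guaranteed length of the suppression doubles at each even component. For $N=j_0+2i+1$ with $i\ge1$, some $k\ge2^i$ satisfies
$$f_k(N-1)\le\gamma^{2^{i-1}}.$$
By (6) and monotonicity,
$$\Delta_{2^i}\ge\lambda^2\varepsilon^{3N}/256.\tag{13}$$
This proves the polynomial lower bound on $\mathcal E_k$.

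The ratios $\theta_0(j)/\theta_0(j-1)$ take two fixed rational values. Lemma 4.1 therefore applies with $N<n\le B_0^N$, where $B_0$ does not depend on $N$. For some $\kappa>0$ and all large $i$, we have $2^{i-1}\ge n^\kappa$. This proves the last assertion. $\square$

### A.4. Proof of Theorem 2.4 (Sharp exponent)

The lower bound is Theorem 2.3. Finiteness follows from (13), since $\log n=O(i)$ in those examples. As $\alpha$ is nondecreasing in $\lambda$, it remains to prove the upper bound for small $\lambda$.

**Step 1: the model.** Fix $0<\rho\le1/50$, and put $\sigma=\rho^{1/2}$ and $\beta=1+4\rho$. Each level $j=1,\dots,N$ has four components $A_j,U_j,V_j,W_j$ and five observations. The joint masses are $2^{-j}$ times the entries below, followed by a common normalization.

| Observation | Components and masses |
|---|---|
| $x_j$ | $A_j$: $1$; $\ W_j$: $\rho$; $\ U_{j-1}$: $\beta$ (if $j\ge2$) |
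| $y_j$ | $A_j$: $1$; $\ U_j$: $1$ |
| $o_j$ | $A_j$: $\sigma$; $\ V_j$: $\rho^2$ |
| private to $V_j$ | $V_j$: $\rho^{7/2}$ |
| private to $W_j$ | $W_j$: $\rho^3$ |

The normalizing constant lies between two positive absolute constants.

**Step 2: the gap.** Write $\|Kh\|^2=\sum_j2^{-j}E_j$, grouping the observations by level, and put $E_0=0$. The private observation of $V_j$, and then $o_j$, $y_j$ and $x_j$, give successively
$$\rho^2h(V_j)^2\lesssim\rho^{-3/2}E_j,\qquad h(A_j)^2\lesssim\rho^{-1/2}E_j,$$
$$h(U_j)^2\lesssim\rho^{-1/2}E_j,\qquad\rho\,h(W_j)^2\lesssim\rho^{-3/2}(E_j+E_{j-1}).$$
Multiply by $2^{-j}$ and sum. This shows that the gap is at least $c_0\rho^{3/2}$, with $c_0>0$ absolute. Given a small $\lambda$, take $\rho=(\lambda/c_0)^{2/3}$.

**Step 3: boundary fixed points.** Consider a fixed point of $T$ in the closed simplex with $\Delta<\infty$. Put $r=1/Kf-1>-1$. Every component of positive weight satisfies
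$$\sum_x\mu(x,z)r(x)=0.\tag{14}$$
The components $V_j$ and $W_j$ have positive weight, because they have private observations. Hence
$$r(o_j)\le\rho^{3/2},\qquad r(x_j)\le\rho^2.\tag{15}$$

Suppose that $j<N$ and $f(A_j)=f(A_{j+1})=0$. Then $f(U_j)>0$, because $Kf(y_j)>0$. By (14), the pair $(f(U_j),f(W_{j+1}))$ is a critical point of
$$\sum p(x)\big(\log Kf(x)-Kf(x)\big),$$
summed over $y_j$, $x_{j+1}$ and the private observation of $W_{j+1}$. This function of two variables is strictly concave. Up to a constant factor, it does not depend on $j$ or $N$. So $r(y_j)$ equals a number $r_*$ depending only on $\rho$, and (14) for $U_j$ gives
$$r(x_{j+1})=-2r_*/\beta.\tag{16}$$

Moreover,
$$Kf(x_{j+1})\ge\frac{\beta f(U_j)}{1+\beta+\rho}\ge(1+\rho)\frac{f(U_j)}2=(1+\rho)Kf(y_j).$$
Thus $1+r_*\ge(1+\rho)(1-2r_*/\beta)$, which gives $r_*\ge\rho/3$. At the last level, $f(A_N)=0$ implies $r(y_N)=0$.

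Define
$$\nu_+=\frac{r_*+3\rho^2}{2+\sigma},\qquad\nu_-=\frac{2r_*}{\beta(2+\sigma)}.$$
Their ratio satisfies
$$\vartheta:=\frac{\nu_-}{\nu_+}\ge\frac2{(1+4\rho)(1+9\rho)}\ge2e^{-13\rho}.$$
The growth factor of $A_i$ is
$$g(A_i)=1+\frac{r(x_i)+r(y_i)+\sigma r(o_i)}{2+\sigma}.$$
By (15) and (16), every such fixed point with $f(A_i)=0$ for all $i\ge j$ satisfies
$$\log g(A_i)<\nu_+\quad(i\ge j),\qquad\log g(A_i)<\nu_+-\nu_-\quad(i>j).\tag{17}$$

**Step 4: passage to trajectories.** Fix $N$. Let $\theta_0$ be proportional to 1 on the $A_j$ and to a large integer $H$ on all other components.

Every observation is emitted by some component other than the $A_j$, so $\Delta_0\le B_1$ with $B_1$ independent of $H$. All these trajectories stay in the compact subset $\Omega=\{\Delta\le B_1\}$ of the closed simplex. On $\Omega$, the function $Kf$ is bounded away from zero. Hence $\log g$ and $\mathrm{KL}(T(\theta)\|\theta)$ are continuous there, and the latter vanishes only at fixed points.

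By compactness there is $0<\gamma\le\frac12\min\theta^*$ with the following property. For each $j$, the strict inequalities (17) hold at every $\theta\in\Omega$ such that
$$\mathrm{KL}(T(\theta)\|\theta)\le\gamma\qquad\text{and}\qquad\max_{i\ge j}\theta(A_i)\le\gamma.$$
By the energy law (3), the first condition fails at no more than $B_1/\gamma$ steps of any of these trajectories.

**Step 5: recovery times.** Let $t_j$ be the first time at which $\theta_k(A_i)>\gamma$ for some $i\ge j$, and put $t_0=0$. These times are finite and nondecreasing in $j$.

Take an index $i\ge j$ that crosses $\gamma$ at time $t_j$. Apply the second inequality of (17) before time $t_{j-1}$, and the first from then until $t_j$. This gives
$$\log\gamma<-\log H+\nu_+t_j-\nu_-t_{j-1}+B_2.$$
The constant $B_2$ accounts for the exceptional steps and does not depend on $H$. For large $H$ it follows that $\nu_+t_j\ge\nu_-t_{j-1}+\frac12\log H$, and so
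$$t_N\ge\frac{\vartheta^{N-1}}{2\nu_+}\log H.$$

Apply Lemma 4.1 with $n=N(1+3H)$, and put $k=t_N-1$. Then $\theta_k(A_N)\le\gamma$. For large $H$, the last display and (6) give
$$\frac k{1+\log n}\ge\frac{\vartheta^{N-1}}{8\nu_+},\qquad\Delta_k\ge c\lambda^22^{-N}.$$

Since $N$ is arbitrary, $\Delta_k(k/(1+\log n))^\alpha$ is unbounded whenever $\vartheta^\alpha>2$. Therefore
$$\alpha(\lambda)\le\frac{\log2}{\log2-13\rho}\le1+31\rho=1+31(\lambda/c_0)^{2/3}.\qquad\square$$
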